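\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{A Short Proof of Universal Consistency for Regularised\\
Least-Squares Regression with Hilbert-Valued Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Park and Muandet that regularised least-squares regression in a vector-valued reproducing kernel Hilbert space (RKHS) is universally consistent, for a bounded kernel and square-integrable outputs in a separable Hilbert space. The proof is a leave-one-out argument whose one technical step is reduced to Pythagoras' theorem and the triangle inequality; nothing is differentiated and no operator is inverted. It gives convergence in mean, and requires of the regularisation parameter \(\lambda_n\to0\) only that \(n\lambda_n\to\infty\), in place of \(\sqrt{n}\lambda_n\to\infty\).
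\end{abstract}

\section{Introduction}\label{Sintro}
When the outputs of kernel ridge regression lie in an infinite-dimensional Hilbert space, the integral operator of the kernel need not be compact. \citet[Theorem 3.4]{park2020} showed that the estimator is universally consistent all the same. They derive closed forms for the empirical and population minimisers by Fr\'echet differentiation, and compare the two through the spectral theorem and the variance of an RKHS-valued average. A shorter route is known for real outputs: the leave-one-out analysis of \citet{zhang2003}, of which \citet[Appendix B.4]{park2025} give a concise version. Its technical step is to show that the residual at a point changes little when that point joins the sample.

We follow Zhang's plan, and our contribution is a simpler proof of that step, valid in any output dimension. Let \(u\) and \(v\) be the norms of the residual before and after the point is added. Pythagoras' theorem and the triangle inequality give \(u^2-v^2\geq c(u-v)^2\) with a large constant \(c\), and it only remains to cancel \(u-v\). This yields the consistency theorem in full, with a weaker hypothesis and a stronger conclusion, from textbook facts about Hilbert spaces and expectations alone. Remark \ref{Rcomparison} compares the argument with its closest predecessors.

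\section{Notations, Background and Problem Set-Up}\label{Ssetup}
Throughout, \(\cX\) is a measurable space, \(\cY\) is a separable Hilbert space with its Borel \(\sigma\)-algebra, and \((X,Y)\) is a random element of \(\cX\times\cY\). The law of \(X\) is \(P_X\). Our two standing assumptions are those of \citet{park2020}.
\begin{assumption}\label{Amoment}
	The output is square-integrable: \(\E[\nrm{Y}_\cY^2]<\infty\).
\end{assumption}
Let \(L^2(\cX,P_X;\cY)\) be the space of measurable \(f:\cX\to\cY\) with \(\nrm{f}_2^2=\E[\nrm{f(X)}_\cY^2]<\infty\). It contains the regression function \(f^*\), defined by \(f^*(X)=\E[Y\mid X]\). The risk of \(f\in L^2(\cX,P_X;\cY)\) is \(R(f)=\E[\nrm{f(X)-Y}_\cY^2]\). Conditioning on \(X\) shows that \(\E[\langle f(X)-f^*(X),f^*(X)-Y\rangle_\cY]=0\), which gives the familiar identity
\begin{equation}\label{Eexcess}
	R(f)-R(f^*)=\nrm{f-f^*}_2^2.
\end{equation}

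\subsection{Vector-Valued Reproducing Kernel Hilbert Spaces}
Let \(\cH\) be a vector-valued RKHS, that is, a Hilbert space of functions \(\cX\to\cY\) on which every evaluation map \(S_x:f\mapsto f(x)\) is bounded \citep[Definition 2.1]{carmeli2006}. Its kernel is \(K(x,x')=S_xS_{x'}^*\). The functions in \(\cH\) are understood to be measurable, as they must be for their risk to be defined.
\begin{assumption}\label{Akernel}
	The space \(\cH\) is separable, and there is \(B>0\) with \(\nrm{K(x,x)}_{\mathrm{op}}\leq B\) for all \(x\in\cX\).
\end{assumption}
Since \(\nrm{S_x}_{\mathrm{op}}^2=\nrm{S_xS_x^*}_{\mathrm{op}}\), the bound on the kernel says precisely that
\begin{equation}\label{Eevaluation}
	\nrm{f(x)}_\cY^2\leq B\nrm{f}_\cH^2\qquad\text{for all }f\in\cH\text{ and }x\in\cX.
\end{equation}
In particular, each \(f\in\cH\) defines an element of \(L^2(\cX,P_X;\cY)\), which we also call \(f\). The kernel plays no further part.

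\subsection{Regularised Least-Squares Regression}
Let \((X_1,Y_1),(X_2,Y_2),\dots\) be independent copies of \((X,Y)\). Fix a sample size \(n\geq1\) and a parameter \(\lambda>0\). For \(m\in\{n,n+1\}\) and \(f\in\cH\), put
\[L_m(f)=\sum_{i=1}^m\nrm{f(X_i)-Y_i}_\cY^2+n\lambda\nrm{f}_\cH^2,\]
with the same penalty for both values of \(m\). The regularised empirical risk is \(L_n/n\), and the estimator \(\hat{f}_{n,\lambda}\) is its minimiser. The following standard lemma records that least squares is an orthogonal projection.
\begin{lemma}\label{Lpythagoras}
	The function \(L_m\) has a unique minimiser \(h_m\) in \(\cH\), and for every \(f\in\cH\),
	\[L_m(f)-L_m(h_m)=\sum_{i=1}^m\nrm{f(X_i)-h_m(X_i)}_\cY^2+n\lambda\nrm{f-h_m}_\cH^2.\]
\end{lemma}
\begin{proof}
	Define \(\Phi:\cH\to\cY^m\oplus\cH\) by \(\Phi f=(f(X_1),\dots,f(X_m),\sqrt{n\lambda}\,f)\), and let \(y=(Y_1,\dots,Y_m,0)\), so that \(L_m(f)=\nrm{\Phi f-y}^2\). The linear map \(\Phi\) is bounded and satisfies \(\nrm{\Phi f}\geq\sqrt{n\lambda}\nrm{f}_\cH\), so it is injective with closed range. Let \(\Phi h_m\) be the orthogonal projection of \(y\) onto this range. Pythagoras' theorem gives \(L_m(f)=L_m(h_m)+\nrm{\Phi(f-h_m)}^2\), which proves both claims.
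\end{proof}
Thus \(h_n=\hat{f}_{n,\lambda}\), and \(h_{n+1}\) is the fit after one more observation. Both are measurable functions of the data.\footnote{Take a dense sequence \((g_k)\) in \(\cH\). Then \(\min L_m=\inf_kL_m(g_k)\) is measurable, and hence so is the first \(g_k\) with \(L_m(g_k)<\min L_m+1/j\). By Lemma \ref{Lpythagoras}, these elements converge to \(h_m\) as \(j\to\infty\). Also, \((f,x)\mapsto f(x)\) is jointly measurable, being measurable in \(x\) and continuous in \(f\) on a separable space.}

\section{Universal Consistency}\label{Sconsistency}
Proposition \ref{Prisk} compares the expected risk of \(\hat{f}_{n,\lambda}\) directly with the risk of any fixed element of \(\cH\). Theorem \ref{Tconsistency} then follows by taking that element close to \(f^*\).
\begin{proposition}[Expected Risk]\label{Prisk}
	For all \(n\geq1\), \(\lambda>0\) and \(g\in\cH\),
	\[\E\big[R(\hat{f}_{n,\lambda})\big]\leq\Big(1+\frac{B}{n\lambda}\Big)^2\big(R(g)+\lambda\nrm{g}_\cH^2\big).\]
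\end{proposition}
\begin{proof}
	Write
	\[u=\nrm{h_n(X_{n+1})-Y_{n+1}}_\cY,\qquad v=\nrm{h_{n+1}(X_{n+1})-Y_{n+1}}_\cY,\qquad d=h_n-h_{n+1}.\]
	As \(L_{n+1}-L_n\) is the squared loss at \((X_{n+1},Y_{n+1})\), we have
	\begin{alignat*}{2}
		u^2-v^2&=\big[L_{n+1}(h_n)-L_{n+1}(h_{n+1})\big]+\big[L_n(h_{n+1})-L_n(h_n)\big]\quad\\
		&\geq\nrm{d(X_{n+1})}_\cY^2+2n\lambda\nrm{d}_\cH^2&&\text{by Lemma \ref{Lpythagoras}}\\
		&\geq(1+2n\lambda/B)\,\nrm{d(X_{n+1})}_\cY^2&&\text{by \eqref{Eevaluation}}\\
		&\geq(1+2n\lambda/B)\,(u-v)^2&&\text{by the triangle inequality.}
	\end{alignat*}
	If \(u>v\), cancelling \(u-v\) leaves \(u+v\geq(1+2n\lambda/B)(u-v)\), that is,
	\begin{equation}\label{Eresidual}
		u\leq\Big(1+\frac{B}{n\lambda}\Big)v.
	\end{equation}
	If \(u\leq v\), then \eqref{Eresidual} holds trivially.

	Now square \eqref{Eresidual} and take expectations. On the left, \(h_n\) is independent of \((X_{n+1},Y_{n+1})\), so \(\E[u^2]=\E[R(\hat{f}_{n,\lambda})]\). On the right, \(h_{n+1}\) does not depend on the order of the \(n+1\) observations, so its \(n+1\) squared residual norms all have the law of \(v^2\). Hence
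	\[\E[v^2]\leq\frac{\E[L_{n+1}(h_{n+1})]}{n+1}\leq\frac{\E[L_{n+1}(g)]}{n+1}\leq R(g)+\lambda\nrm{g}_\cH^2.\qedhere\]
\end{proof}

\begin{remark}\label{Rcomparison}
	For real outputs, a bound of the form in Proposition \ref{Prisk} is due to \citet{zhang2003}, and the last paragraph of our proof is his leave-one-out averaging. The device of adding the optimality inequalities of two neighbouring problems appears in \citet[proof of Theorem 22]{bousquet2002}. The saving lies in how the two losses are compared, for which earlier work uses one of the following tools.
	\begin{itemize}
		\item \emph{An update formula.} \citet[Appendix B.4]{park2025} relate the two residuals by a rank-one update, and \citet{mourtada2022} also combine such updates with exchangeability. This approach works with the normal equations and the inverse of the regularised covariance operator. In our setting the update \(S_x^*S_x\) can have infinite rank, so an operator version of the formula would be needed too.
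		\item \emph{A Lipschitz constant.} \citet{bousquet2002} bound the loss difference from above in this way, as do \citet[Section 4]{audiffren2013} for operator-valued kernels. For the squared loss, they assume bounded outputs and first prove a uniform bound on the estimator.
		\item \emph{A gradient estimate.} \citet[Section 13.3]{shalev2014} and \citet[Proposition D.6]{lei2020} allow unbounded losses. They expand the loss to first order, bound its gradient by its value through the self-bounding property of smooth non-negative functions, and absorb the resulting cross terms.
	\end{itemize}
	The proof above needs none of these tools, because the loss difference \(u^2-v^2\) is kept as it stands and the other side of the inequality is bounded from below in terms of the same two numbers. We have not seen \eqref{Eresidual} derived in this way. The general idea of using the Lipschitz property of the square root of the loss in place of smoothness appears in \citet{zhou2023}, in the context of uniform convergence.
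\end{remark}

\begin{theorem}[Universal Consistency]\label{Tconsistency}
	Let Assumptions \ref{Amoment} and \ref{Akernel} hold, and let \(\cH\) be dense in \(L^2(\cX,P_X;\cY)\). If \(\lambda_n\to0\) and \(n\lambda_n\to\infty\), then
	\[R(\hat{f}_{n,\lambda_n})-R(f^*)=\nrm{\hat{f}_{n,\lambda_n}-f^*}_2^2\longrightarrow0\]
	in mean and in probability.
\end{theorem}
\begin{proof}
	For each fixed \(g\in\cH\), Proposition \ref{Prisk} and \eqref{Eexcess} give
	\[\limsup_{n\to\infty}\E\big[\nrm{\hat{f}_{n,\lambda_n}-f^*}_2^2\big]\leq R(g)-R(f^*)=\nrm{g-f^*}_2^2.\]
	By density, the right-hand side can be made arbitrarily small. This is convergence in mean, and Markov's inequality gives convergence in probability.
\end{proof}
The sequences allowed by \citet[Theorem 3.4]{park2020} tend to \(0\) more slowly than \(n^{-1/2}\), so they satisfy \(n\lambda_n\to\infty\). Their theorem is therefore contained in Theorem \ref{Tconsistency}.

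\subsection{Uniform Rates in the Well-Specified Case}
When \(f^*\) has a version in \(\cH\), that version can serve as \(g\), and Proposition \ref{Prisk} also gives a rate. Density is not needed here.
\begin{theorem}\label{Trate}
	Given \(M,C>0\), let \(\mathcal{P}(M,C)\) consist of the laws of \((X,Y)\) for which \(\E[\nrm{Y}_\cY^2]\leq M\) and \(f^*\) has a version in \(\cH\) with \(\nrm{f^*}_\cH^2\leq C\). Then for all \(n\geq1\) and \(\lambda>0\),
	\[\sup_{P\in\mathcal{P}(M,C)}\E\big[\nrm{\hat{f}_{n,\lambda}-f^*}_2^2\big]\leq\lambda C+\frac{2BM}{n\lambda}+\frac{B^2M}{n^2\lambda^2}.\]
	In particular, for \(\lambda_n=n^{-1/2}\) the excess risk is \(\mathcal{O}_P(n^{-1/2})\), uniformly over \(\mathcal{P}(M,C)\).
\end{theorem}
\begin{proof}
	Put \(t=B/(n\lambda)\) and \(r=\inf_{g\in\cH}(R(g)+\lambda\nrm{g}_\cH^2)\). The choices \(g=0\) and \(g=f^*\) show that \(r\leq M\) and \(r\leq R(f^*)+\lambda C\). By Proposition \ref{Prisk},
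	\[\E\big[R(\hat{f}_{n,\lambda})\big]\leq r+(2t+t^2)r\leq R(f^*)+\lambda C+(2t+t^2)M.\]
	The first claim now follows from \eqref{Eexcess}, and the second from Markov's inequality.
\end{proof}
For \(\lambda_n\) of order \(n^{-1/4}\), the same bound recovers the uniform rate \(\mathcal{O}_P(n^{-1/4})\) in the supplementary result of \citet[Theorem 3.5]{park2020}. They obtain that rate from an explicit tail inequality of a different form, which we neither use nor reprove.

\begin{thebibliography}{10}

\bibitem[Audiffren and Kadri(2013)]{audiffren2013}
J.~Audiffren and H.~Kadri.
\newblock Stability of multi-task kernel regression algorithms.
\newblock arXiv:1306.3905, 2013.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff.
\newblock Stability and generalization.
\newblock \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Carmeli et~al.(2006)]{carmeli2006}
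C.~Carmeli, E.~De~Vito, and A.~Toigo.
\newblock Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem.
\newblock \emph{Analysis and Applications}, 4(4):377--408, 2006.

\bibitem[Lei and Ying(2020)]{lei2020}
Y.~Lei and Y.~Ying.
\newblock Fine-grained analysis of stability and generalization for stochastic gradient descent.
\newblock In \emph{International Conference on Machine Learning}, 2020. Numbering as in arXiv:2006.08157.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco.
\newblock An elementary analysis of ridge regression with random design.
\newblock arXiv:2203.08564, 2022.

\bibitem[Park and Muandet(2020)]{park2020}
J.~Park and K.~Muandet.
\newblock Regularised least-squares regression with infinite-dimensional output space.
\newblock arXiv:2010.10973, 2020.

\bibitem[Park et~al.(2025)]{park2025}
J.~Park, P.~Bloebaum, and S.~P. Kasiviswanathan.
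\newblock Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization.
\newblock arXiv:2505.11621, 2025.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock \emph{Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem[Zhang(2003)]{zhang2003}
T.~Zhang.
\newblock Leave-one-out bounds for kernel methods.
\newblock \emph{Neural Computation}, 15(6):1397--1437, 2003.

\bibitem[Zhou et~al.(2023)]{zhou2023}
L.~Zhou, Z.~Dai, F.~Koehler, and N.~Srebro.
\newblock Uniform convergence with square-root Lipschitz loss.
\newblock arXiv:2306.13188, 2023.

\end{thebibliography}
\end{document}
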